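# Tree-guided feature aggregation without tuning: the weights decide the cost of overfitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-guided feature aggregation shrinks the coefficients below each node of a tree toward their mean. Its theory requires a tuning parameter large enough to suppress the noise. We ask how the estimator of Fu, Molstad and Zou (2025) behaves under weaker regularization, down to the limit in which it interpolates the data. We consider a complete binary tree, independent standard Gaussian features, Gaussian noise, $p/n\to\infty$, and a sufficiently small number $K$ of true groups. The answer depends on the node weights. With the default weights, the interpolator is inconsistent. With equal weights, and $\log p$ not too large, its prediction error has exact order $\sigma^2/\log^3(p/n)$. The exponent three comes from an essential singularity of the proximal operator, which we determine up to constant factors. With weights equal to the logarithm of the group size, the error is at most of order $\sigma^2\{n/p+K\log^3(p)/n\}$. No interpolator can avoid the first term, and the second is within logarithmic factors of the oracle rate.

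## 1 Introduction

Microbiome studies often record thousands of taxa on a few hundred subjects. A taxonomy suggests which taxa may share an effect, and summing such features can greatly reduce the dimension (Yan and Bien, 2021). Fu, Molstad and Zou (2025), henceforth FMZ, choose the level of aggregation by penalizing the spread of the coefficients below every node. Each node has a weight, and a tuning parameter $\lambda$ multiplies the whole penalty.

The error bounds of FMZ take $\lambda$ large enough to dominate the noise, and do not cover smaller values. Yet their proximal algorithm has an unusual feature. Noise that survives shrinkage at one node is pooled with the noise of its sibling and shrunk again, at every level up to the root. It is natural to ask whether this repeated pooling protects the estimator when $\lambda$ is too small, or even zero.

We show that it can, and that the weights determine how well. Write $a_\ell$ for the number of features below node $\ell$. For a complete binary tree, Gaussian design and noise, $p/n\to\infty$ and fixed $K$, the limit $\lambda\downarrow0$ behaves as follows.

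| Weight $w_\ell$ | Prediction error divided by $\sigma^2$ | Further condition |
|---|---|---|
| $a_\ell^{-1/2}$ (FMZ default) | bounded away from zero | none |
| $1$ | $\asymp 1/\log^3(p/n)$ | $\log^3(p/n)=o(n)$ |
| $\log_2 a_\ell$ | $\lesssim n/p+\log^2(p)/n$ | $\log^2p=o(n)$ |

The last two rows also hold for a range of positive $\lambda$ and for growing $K$.

Section 2 gives a benchmark for all interpolators. Section 3 defines the estimator and reviews related work. In Section 4 we study how much noise survives the proximal algorithm, and in Section 5 we turn this into regression error bounds. The remaining proofs are in the Supplementary Materials.

## 2 The price of interpolation

Let $y=X\beta^*+\epsilon$, where $X\in\mathbb R^{n\times p}$ has independent $N(0,1)$ entries and $\epsilon\sim N(0,\sigma^2I_n)$ is independent of $X$. The excess prediction error of $\hat\beta$ at a new observation is $\|\hat\beta-\beta^*\|_2^2$. Least squares on $K=o(n)$ correctly aggregated features has error of order $\sigma^2K/n$. An estimator that fits the data exactly must pay a second price, identified by Muthukumar et al. (2020).

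**Proposition 2.1.** *If $n\to\infty$ and $p/n\to\infty$, every $\hat\beta$ with $X\hat\beta=y$ satisfies $\|\hat\beta-\beta^*\|_2^2\ge\{1-o_P(1)\}\sigma^2n/p$.*

Indeed, $\|\epsilon\|_2=\|X(\hat\beta-\beta^*)\|_2$, and the spectral norm of $X$ is $\{1+o_P(1)\}\sqrt p$. Our benchmark is therefore $\sigma^2(n/p+K/n)$.

## 3 Methodology

### 3.1 Weakly regularized aggregation

Let $\mathcal T$ be the complete binary tree with $p=2^h$ leaves and internal nodes $\mathcal I$. A node $\ell$ of height $j$ has a leaf set $\mathcal A_\ell$ of size $a_\ell=2^j$, and a weight $w_\ell=w_j>0$ that depends only on its height. With $D_a=I_a-\mathbf 1_a\mathbf 1_a^\top/a$, the FMZ estimator is

$$
\hat\beta\in\arg\min_\beta\Big\{\frac1{2n}\|y-X\beta\|_2^2+\lambda\Omega(\beta)\Big\},\qquad
\Omega(\beta)=\sum_{\ell\in\mathcal I}w_\ell\|D_{a_\ell}\beta_{\mathcal A_\ell}\|_2 .
$$

For $\lambda=0$, we define $\hat\beta$ to minimize $\Omega$ subject to $X\beta=y$. Our results apply to every minimizer.

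**Definition 3.1 (Growing weights).** The weights are *growing* if $(w_j)$ is a fixed nondecreasing sequence with $\sum_jw_j^{-2}<\infty$ and $\limsup_j w_{j+1}/w_j<\sqrt2$.

Examples are $w_\ell=\log_2a_\ell$ and $w_\ell=a_\ell^\alpha$ with $0<\alpha<1/2$. By *equal weights* we mean $w_j=1$.

### 3.2 Connection to minimum-norm interpolation

The closest result is that of Wang, Donhauser and Yang (2022). Under the same design and a sparse truth, they show that minimum $\ell_1$-norm interpolation has error asymptotic to $\sigma^2/\log(p/n)$. For the group lasso interpolator, Chinot, Löffler and van de Geer (2022) give bounds at the level of the noise.

Polynomial rates, approaching $1/n$ in suitable regimes, are available for $\ell_q$ norms with $q>1$ (Donhauser et al., 2022); see also Adamczak et al. (2026). Those penalties do not produce exact zeros or ties. The floor $n/p$ can be reached by two-stage procedures that first estimate the signal and then interpolate the residuals (Muthukumar et al., 2020). Koehler et al. (2021) and Barzilai and Shamir (2026) treat general norms.

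We know of no earlier two-sided interpolation rate for a hierarchical penalty. Theorem 5.3 shows that one such penalty, with weights depending on none of $n$, $p$, $K$ and $\sigma$, attains the benchmark of Section 2 up to logarithmic factors in its second term.

## 4 The proximal operator applied to noise

### 4.1 Overview

Attach to each internal node the normalized contrast between the leaf sets of its two children. Together with $\mathbf 1_p/\sqrt p$, these vectors form the orthonormal Haar basis. Denote the coordinates of $z\in\mathbb R^p$ by $z_\ell$ and $z_0$. Then $\|D_{a_\ell}z_{\mathcal A_\ell}\|_2$ is the norm of the coordinates in the subtree rooted at $\ell$, so $\Omega$ is a hierarchical group penalty in the sense of Zhao, Rocha and Yu (2009).

For $s\ge0$, define

$$
R(s;z)=\|\operatorname{prox}_{s\Omega}(D_pz)\|_2=\max_{\|\Delta\|_2\le1,\ \Delta\perp\mathbf 1_p}\{z^\top\Delta-s\Omega(\Delta)\}. \tag{4.1}
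$$

Both expressions equal the distance from $D_pz$ to $s\,\partial\Omega(0)$. When $R>0$, the maximizer $\hat u$ is the normalized proximal point. Otherwise we set $\hat u=0$. The function $R$ is convex in $(s,z)$ and 1-Lipschitz in $z$, and

$$
z^\top\Delta\le s\Omega(\Delta)+\{R(s;z)+|z_0|\}\|\Delta\|_2\qquad\text{for all }\Delta. \tag{4.2}
$$

The one-pass algorithm (FMZ, Theorem 4.1; in Haar coordinates, Jenatton et al., 2011) evaluates the proximal point as follows. Put $R_\ell=0$ at the leaves. At a node $\ell$ with children $\ell',\ell''$, compute

$$
U_\ell=(z_\ell^2+R_{\ell'}^2+R_{\ell''}^2)^{1/2},\qquad R_\ell=(U_\ell-sw_\ell)_+, \tag{4.3}
$$

and multiply all current coordinates in its subtree by $R_\ell/U_\ell$. At the root, $R_\ell=R(s;z)$.

Now let $z\sim N(0,I_p)$, and write $m_j(s)=\mathbb ER_\ell^2$ for a node of height $j$.

**Proposition 4.1.** *For equal or growing weights, $f(s)=\lim_j2^{-j/2}m_j(s)^{1/2}$ exists and is convex and nonincreasing, with $f(0)=1$. It vanishes exactly on an interval $[s_c,\infty)$ with $0<s_c<\infty$. For $j\ge1$,*

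$$
2^{j/2}f(s)-1\le m_j(s)^{1/2}\le2^{j/2}f(s)+Csw_j. \tag{4.4}
$$

*For equal weights, one can take $C=1+\sqrt2$, and $1/\sqrt2\le s_c\le\sqrt3$.*

Thus $f(s)^2$ is the fraction of the noise energy that survives. The cost of overfitting will depend on how $f$ vanishes at $s_c$.

### 4.2 Behavior near the critical value

**Theorem 4.1 (Essential singularity).** *For equal weights, there are $\kappa,c,C>0$ such that, for all sufficiently small $\delta>0$,*

$$
c\,e^{-\kappa/\sqrt\delta}\le f(s_c-\delta)\le C\,e^{-\kappa/\sqrt\delta}.
$$

*Here $\kappa=\pi\log(2)/(2\sqrt{ab})$, with $a,b$ defined in (B.4).*

**Proposition 4.2.** *For growing weights, there is $c>0$ such that $c\delta\le f(s_c-\delta)\le\delta/s_c$ for $0\le\delta\le s_c$.*

**Remark 4.1.** Derrida and Retaux (2014) predicted a singularity of the same form for the recursion $Y\mapsto(Y'+Y''-1)_+$. Chen et al. (2021) proved the exponent $1/2+o(1)$ under a moment condition, and Hu, Mallein and Pain (2020) treated an exactly solvable variant. The bounds (4.4) adapt the free energy bounds for that model. Our mechanism is different, and we make no claim about their conjecture. We show that the law of $R_\ell^2$ passes through a nondegenerate saddle-node bifurcation. The passage time through such a bottleneck is classical for maps of the line (Pomeau and Manneville, 1980).

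## 5 Statistical properties

### 5.1 Preliminaries

**Assumption 5.1 (Gaussian model).** The model of Section 2 holds, with $n\to\infty$ and $p/n\to\infty$.

**Assumption 5.2 (Parameter structure).** The leaves are partitioned into the leaf sets of $K$ nodes, and $\beta^*$ is constant on each set.

The sizes of the effects are unrestricted. Put $K_*=K\min(K,\log_2p)$, and write "w.h.p." for "with probability tending to one". Constants may depend on the weight sequence and on the number $t$ below.

### 5.2 Error bound for the default weights

**Theorem 5.1.** *Under Assumptions 5.1 and 5.2, let $w_\ell=a_\ell^{-1/2}$ and let $K$ be fixed. If $0\le\lambda\le\sigma\sqrt p/(200n)$, then $\|\hat\beta-\beta^*\|_2^2\ge c\sigma^2$ w.h.p., for an absolute constant $c>0$.*

This does not conflict with the bounds of FMZ, which prescribe a larger $\lambda$. It shows that the default weights rely on tuning for consistency.

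### 5.3 Exact rate for equal weights

**Theorem 5.2.** *Under Assumptions 5.1 and 5.2, take equal weights and $\lambda=t\sigma/\sqrt n$ with $t$ fixed.*

*(i) If $0\le t<s_c$ and $K_*\log^3(p/n)=o(n)$, then w.h.p.*

$$
\frac{c\,\sigma^2}{\log^3(p/n)}\le\|\hat\beta-\beta^*\|_2^2\le\frac{C\sigma^2}{\log^3(p/n)}.
$$

*(ii) If $t>s_c$ and $K_*=o(n)$, then $\|\hat\beta-\beta^*\|_2^2=O_P(\sigma^2K_*/n)$.*

Every subcritical $t$ therefore gives the same order of error as interpolation. Informally, the fit raises its effective threshold to the point $s=s_c-\delta$ at which $pf(s)^2$ is of order $n$, up to logarithmic factors. By Theorem 4.1, $\delta\asymp\log^{-2}(p/n)$. The error is the change in $s$ needed to move $f$ by a constant factor, namely $\delta^{3/2}\asymp\log^{-3}(p/n)$.

### 5.4 Near-optimal rate for growing weights

**Theorem 5.3.** *Under Assumptions 5.1 and 5.2, take growing weights and $\lambda=t\sigma/\sqrt n$ with any fixed $t\ge0$. If $K_*w_h^2=o(n)$, then w.h.p.*

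$$
\|\hat\beta-\beta^*\|_2^2\le C\sigma^2\Big(\frac np+\frac{K_*w_h^2}{n}\Big).
$$

*If also $t<s_c$ and $K_*w_h^2\le n^2/p$, then $\|\hat\beta-\beta^*\|_2^2\ge c\sigma^2n/p$ w.h.p.*

**Example 5.1 (Logarithmic weights).** Take $w_\ell=\log_2a_\ell$ and $\lambda=0$, and suppose $K_*\log^2p=o(n)$. If $p\le n^2/(K_*\log_2^2p)$, the estimator is optimal among all interpolators up to a constant, by Proposition 2.1. For larger $p$, its error is $O_P\{\sigma^2K\log^3(p)/n\}$.

**Remark 5.1.** These results concern prediction, and do not assert recovery of the true groups. The proofs use both the balance of the tree and the Gaussian design. They do not cover sparse count features, and for $\ell_1$ interpolation the design distribution is known to matter (Barzilai and Shamir, 2026).

## Supplementary Materials

We use the following standard facts for a 1-Lipschitz function $F$ of a standard Gaussian vector. First, $\operatorname{Var}F\le1$ and $\operatorname{Var}F^2\le4\mathbb EF^2$. Second, $\mathbb P(F>\mathbb EF+x)\le e^{-x^2/2}$. Third, $\mathbb P(F\le\operatorname{med}F+x)\ge\mathsf N(x)$ for $x\ge0$, where $\mathsf N$ is the normal distribution function. Both $R_\ell$ and $U_\ell$ are convex and 1-Lipschitz in $z$.

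### A Proofs of Propositions 4.1 and 4.2

**Proof of Proposition 4.1.** For any weights, (4.3) gives $m_{j+1}+1\le2(m_j+1)$ and

$$
\sqrt{1+2m_j}-sw_{j+1}\le\sqrt{m_{j+1}}\le\big(\sqrt{1+2m_j}-sw_{j+1}\big)_++1. \tag{A.1}
$$

The left inequality is Minkowski's. The right one follows from $(U-x)_+\le(\mathbb EU-x)_++|U-\mathbb EU|$.

Hence $2^{-j}(m_j+1)$ decreases to a limit $f^2$, which proves the lower bound in (4.4). Summing the left inequality in (A.1) gives

$$
2^{-j/2}\sqrt{m_j}\le f+s\sum_{i>j}2^{-i/2}w_i,
$$

which proves the upper bound. Convexity and monotonicity are inherited from $R$, and $m_j(0)=2^j-1$.

Taking $j=1$ in (4.4) shows that $f>0$ near zero. If $sw_1\ge\sqrt3$, then (A.1) gives $m_j\le1$ for all $j$, so $f(s)=0$. Finally, for equal weights, $\sqrt{1+2x^2}\ge x+1/\sqrt2$. So $m_j$ is unbounded when $s<1/\sqrt2$, and (4.4) forces $f(s)>0$. ∎

**Proof of Proposition 4.2.** The upper bound follows from convexity. For the lower bound, work at $s=s_c$.

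If $s_cw_{j+1}>\sqrt3$, then $\sqrt{1+2m_j}\ge s_cw_{j+1}$. Otherwise, by continuity, the reverse inequality would hold at some $s<s_c$ with $sw_{j+1}\ge\sqrt3$. Then (A.1) would give $m_i(s)\le1$ for all $i>j$, contradicting $f(s)>0$. Consequently $\sum_j1/m_j<\infty$.

Fix a path from the root to a node of height $j_0$. Write $R_j,U_j,z_j$ for the values on the path at height $j$, and $R_j'$ for the value at the sibling. Put $x_j=R_j^2/m_j-1$, and define $x_j'$ likewise. These variables have second moments at most $4/m_j$. If $|x_j|\le1/2$, then

$$
\log\frac{2R_j^2}{U_{j+1}^2}\ge\frac{x_j-x_j'}2-x_j^2-\frac{z_{j+1}^2}{2m_j}. \tag{A.2}
$$

The variables $x_j-x_j'$ are orthogonal. Indeed, exchanging the two subtrees at height $j$ preserves the law, reverses the sign of $x_j-x_j'$, and leaves all higher terms unchanged.

By Chebyshev's and Markov's inequalities, we can choose $j_0$, independently of $h$, so that the following event has probability at least $1/2$: we have $|x_j|\le1/2$ for $j_0\le j\le h$, and the right sides of (A.2) for $j_0\le j<h$ sum to at least $-1$.

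On this event $R_h>0$. By the one-pass algorithm, the norm of the Haar coordinates of $\hat u$ in the subtree at the end of the path is

$$
\prod_{j=j_0}^{h-1}\frac{R_j}{U_{j+1}}\ge e^{-1/2}2^{-(h-j_0)/2}.
$$

Summing over the $2^{h-j_0}$ nodes of height $j_0$ gives $\mathbb E\Omega(\hat u)\ge c\,2^{h/2}$. By (4.1), $R(s_c-\delta;z)\ge\delta\,\Omega(\hat u)$. Take expectations, divide by $2^{h/2}$, and let $h\to\infty$. ∎

### B Proof of Theorem 4.1

#### B.1 The recursion on distributions

Let $\phi_s(x)=(\sqrt x-s)_+^2$, and let $\chi$ be the $\chi_1^2$ law. The law $\mu_j(s)$ of $R_\ell^2$ at height $j$ starts from the point mass at zero and satisfies

$$
\mu_{j+1}=\Phi_s(\mu_j),\qquad\Phi_s(\mu)=(\phi_s)_\#(\chi*\mu*\mu),
$$

where $\#$ denotes the image measure. It increases stochastically with $j$ and decreases with $s$.

For signed measures on $[0,\infty)$, put $\|\nu\|=\int e^{x/4}d|\nu|$ and $\bar\nu(x)=\nu((x,\infty))$. Let $\mathcal M_0$ be the Banach space of measures with finite norm and total mass zero. We use two facts.

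**(F1)** A bound on $m_j(s)$ implies a bound on $\int e^{x/3}d\mu_j(s)$, by Gaussian concentration.

**(F2)** If probability measures $\pi_k$ converge weakly to $\pi$, with $\int e^{x/3}d\pi_k$ bounded, and $s_k\to s>0$, then $\|\Phi_{s_k}(\pi_k)-\Phi_s(\pi)\|\to0$. Indeed, convolution with $\chi$ turns weak convergence into convergence in total variation, translation is continuous in $L^1$, and the tails are uniformly small.

By (4.4), (F1) and (F2), $\mu_j(s_c)$ converges in norm to a fixed point $\mu_*$ of $\Phi_{s_c}$, with mean at most $(1+\sqrt2)^2s_c^2$.

This fixed point has an atom at zero. The least point $x^2$ of its support satisfies $x=(\sqrt2x-s_c)_+$. The solution $x=(1+\sqrt2)s_c$ is excluded by the bound on the mean, because the support is unbounded. So $x=0$, and $\chi*\mu_* *\mu_*$ charges $[0,s_c^2]$.

**Lemma B.1.** *Suppose $\mu$ is $\mu_*$, or is some $\mu_j(s)$ within a sufficiently small fixed distance of $\mu_*$. Then*

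$$
\int e^{x/3}\,d|\Phi_{s'}(\mu)-\Phi_{s''}(\mu)|\le C|s'-s''|\qquad\text{for }s',s''\ge s_c/2.
$$

*Proof.* The case of $\mu_*$ follows by passing to the limit, so let $\mu=\mu_j(s)$. Let $U$ be the variable in (4.3) at height $j+1$. Ehrhard's (1983) inequality implies that $G(x)=\mathsf N^{-1}\{\mathbb P(U\le x)\}$ is concave, because $U$ is a convex function of a Gaussian vector. Moreover,

$$
\mu(\{0\})^2\,\chi([0,x^2])\le\mathbb P(U\le x)\le\chi([0,x^2]).
$$

So $G$ is uniformly bounded on $[s_c/4,s_c/2]$. On $[s_c/2,\infty)$, concavity then makes $G'$ nonnegative, nonincreasing and uniformly bounded. The median of $U$ is bounded, so $x-C\le G(x)\le Cx$ there.

The density $q=\mathsf N'(G)G'$ of $U$ therefore satisfies

$$
\int_{s_c/2}^\infty e^{x^2/3}|dq|\le\int_{s_c/2}^\infty e^{x^2/3}\mathsf N'(G)\{|G|(G')^2dx+|dG'|\}\le C.
$$

The variable $(U-s')_+$ has density $q(x+s')$ on $x>0$. The display bounds the weighted $L^1$ distance between two such densities by $C|s'-s''|$. The difference of the atoms at zero is no larger. ∎

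#### B.2 Linearization at the critical value

Write $\phi=\phi_{s_c}$ and $Q(\nu,\nu')=\phi_\#(\chi*\nu*\nu')$, so that $\|Q(\nu,\nu')\|\le\sqrt2\|\nu\|\|\nu'\|$. For a probability measure $\mu$ with finite norm and an atom at zero, let $L_\mu=2Q(\mu,\cdot)$, acting on $\mathcal M_0$.

**Lemma B.2.** *The operator $L_\mu$ is compact. Its spectral radius $r(\mu)>0$ is an algebraically simple eigenvalue, and the rest of the spectrum has smaller modulus. The right eigenvector $\xi$ can be chosen with $\bar\xi>0$ almost everywhere. The left eigenvector is $\nu\mapsto\int g\bar\nu\,dx$, where $g$ is positive, strictly increasing and $O(e^{x/4})$.*

*Proof.* Convolution with $\chi$ makes bounded sets equicontinuous under translation in $L^1$. Also $e^{\{\phi(x)-x\}/4}\to0$ as $x\to\infty$. Compactness follows from the Kolmogorov–Riesz criterion.

Let $k$ be the density of $W\sim\chi*\mu$, which is positive on $(0,\infty)$. The map $\nu\mapsto\bar\nu$ embeds $\mathcal M_0$ in $L^1(e^{x/4}dx)$, and $\overline{L_\mu\nu}=T_\mu\bar\nu$, where

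$$
T_\mu d(y)=2(k*d)\{(\sqrt y+s_c)^2\},\qquad T_\mu^*g(x)=2\,\mathbb E\big[\phi'(x+W)\,g\{\phi(x+W)\}\big]. \tag{B.1}
$$

The operator $T=T_\mu$ is compact for the same reasons. Its kernel is positive when $x<(\sqrt y+s_c)^2$, and is bounded below on $[0,s_c^2/2]^2$. Its spectral radius $r$ is therefore positive.

The Krein–Rutman theorem states that a compact positive operator with positive spectral radius has nonnegative right and left eigenvectors for that radius. Call them $d$ and $g$. The support of the kernel forces both to be positive almost everywhere.

Suppose $Td'=r'd'$ with $|r'|=r$. Then $T|d'|\ge r|d'|$, and pairing with $g$ forces equality. So $d'$ has constant argument, $r'=r$, and the eigenspace is one-dimensional. Since $\int gd>0$, there is no Jordan block.

It follows that $r^{-i}(T^*)^i1$ converges to a positive multiple of $g$. By (B.1), $T^*$ preserves nonnegative nondecreasing functions, so $g$ is nondecreasing. The eigenvalue equation makes it strictly increasing, since $\phi'$ is strictly increasing on $(s_c^2,\infty)$.

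Finally, $\int g\,\overline{L_\mu^i\nu}=r^i\int g\bar\nu$ shows that $r(\mu)\ge r$. Every generalized eigenspace of $L_\mu$ embeds in the corresponding one of $T$. This transfers the conclusions to $L_\mu$. ∎

**Lemma B.3.** *We have $r(\mu_*)=1$, and $\|\mu_j(s_c)-\mu_*\|$ does not decay geometrically.*

*Proof.* Put $\nu_j=\mu_*-\mu_j(s_c)$ and $\pi_j=\{\mu_*+\mu_j(s_c)\}/2$. Then $\nu_{j+1}=L_{\pi_j}\nu_j$, and each $\bar\nu_j$ is nonnegative and nonzero.

Let $g_i$ be the left eigenfunction for $\pi_i$. For $j\ge i$, stochastic monotonicity and (B.1) give $T_{\pi_j}^*g_i\ge r(\pi_i)g_i$. Hence $\int g_i\bar\nu_j\ge c_i\,r(\pi_i)^j$ for some $c_i>0$. The spectral radius is continuous at compact operators, so

$$
\liminf_j\|\nu_j\|^{1/j}\ge r(\mu_*).
$$

Since $\nu_j\to0$, we obtain $r(\mu_*)\le1$. It remains to exclude strict inequality.

For $s=s_c-\delta$, redefine $\nu_j=\mu_j(s)-\mu_*$, and write $L=L_{\mu_*}$. Then

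$$
\nu_{j+1}=L\nu_j+Q(\nu_j,\nu_j)+e_j,\qquad e_j=\Phi_s(\mu_j)-\Phi_{s_c}(\mu_j). \tag{B.2}
$$

While $\nu_j$ is small, Lemma B.1 gives $\|e_j\|\le C\delta$. If $r(\mu_*)<1$, then $L$ is a contraction in an equivalent norm. For small $\delta$, the orbit enters a small ball around zero by (F2), and stays there by (B.2). Thus $m_j(s)$ is bounded, contradicting $f(s)>0$. ∎

From now on, $\xi$ and $g$ belong to $\mu_*$. Put $\psi(\nu)=\int g\bar\nu\,dx$, normalized so that $\psi(\xi)=1$. The key positivity property is

$$
\psi\{Q(\nu,\nu)\}>0\qquad\text{if }\nu\in\mathcal M_0\setminus\{0\}\text{ and }\bar\nu\ge0. \tag{B.3}
$$

To see this, let $V(x)=\int\phi'(x+y)g\{\phi(x+y)\}\chi(dy)$, which is continuous and strictly increasing. Two integrations by parts give

$$
\psi\{Q(\nu,\nu)\}=\int\bar\nu(x)\Big\{\int\bar\nu(y)\,d_yV(x+y)\Big\}dx>0.
$$

We can therefore define the positive constants

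$$
a=2\int\sqrt x\,g(x)\,\mu_*(dx),\qquad b=\psi\{Q(\xi,\xi)\}. \tag{B.4}
$$

#### B.3 Passage through the bottleneck

**Step 1: local coordinates.** Differentiation in the threshold gives, while $\nu_j$ is small,

$$
\psi(e_j)=\int_{s}^{s_c}\int2\sqrt x\,g(x)\,\Phi_{s'}(\mu_j)(dx)\,ds'=a\delta+O(\delta\|\nu_j\|+\delta^2).
$$

Here replacing $\mu_j$ by $\mu_*$ in the inner integral costs $O(\|\nu_j\|)$, because $\sqrt{\phi_{s'}(x)}\,e^{\phi_{s'}(x)/4}\le Ce^{x/4}$. Replacing $s'$ by $s_c$ then costs $O(\delta)$, by Lemma B.1.

Pass to an equivalent norm in which $L$ contracts $\ker\psi$. Let $\zeta\in\ker\psi$ solve $(I-L)\zeta=Q(\xi,\xi)-b\xi$, and put $b_3=2\psi\{Q(\xi,\zeta)\}$. Decompose

$$
\nu_j=u\xi+u^2\zeta+v,\qquad u=\psi(\nu_j),\quad v\in\ker\psi,
$$

and use primes for the next iterate. For $u$, $v$ and $\delta$ small, (B.2) gives constants $\vartheta<1$ and $C_1$ such that

$$
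u'=u+a\delta+bu^2+b_3u^3+O\{\delta(|u|+\|v\|+\delta)+u^4+|u|\|v\|+\|v\|^2\},
$$

$$
\|v'\|\le\vartheta\|v\|+C_1(\delta+|u|^3). \tag{B.5}
$$

Choose $M$ with $\vartheta+C_1/M<1$, and then a small $u_*>0$. Consider the region

$$
|u|\le u_*,\qquad\|v\|\le M(\delta+|u|^3).
$$

With $P(u)=a\delta+bu^2$, in this region we have

$$
u'-u=P(u)+b_3u^3+O(\delta|u|+\delta^2+u^4)\in[P(u)/2,\,2P(u)]. \tag{B.6}
$$

In particular, $\delta+|u'|^3\ge(1-Cu_*)(\delta+|u|^3)$. By (B.5), the bound on $v$ is preserved. So $u$ increases, and the orbit remains in the region until $u$ exceeds $u_*$.

**Step 2: entry.** At $\delta=0$ we have $\nu_j\to0$ and $u_j<0$. If $\|v_j\|\ge M|u_j|^3$ for all large $j$, then (B.5) makes $v_j$, and hence $u_j$, decay geometrically. This contradicts Lemma B.3.

Thus some $j_0$ satisfies $-u_*<u_{j_0}<0$ and $\|v_{j_0}\|<M|u_{j_0}|^3$. By (F2), these inequalities persist for small $\delta>0$, with $u_{j_0}$ bounded away from zero. Let $j_1$ be the first later index with $u_{j_1}>u_*$.

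**Step 3: passage time.** Taylor expansion and (B.6), using $\delta|u|/P(u)=O(\sqrt\delta)$, give

$$
\int_u^{u'}\frac{dx}{P(x)}=1+\Big(\frac{b_3}b-b\Big)u+O\{\sqrt\delta+P(u)\},\qquad
\log\frac{P(u')}{P(u)}=2bu+O\{P(u)\}.
$$

Hence the function

$$
\Theta(u)=\int_0^u\frac{dx}{P(x)}+\frac{b^2-b_3}{2b^2}\log P(u)
$$

increases by $1+O\{\sqrt\delta+P(u)\}$ at each step. By (B.6), $\sum_{j_0\le j<j_1}P(u_j)=O(1)$. Both endpoints are bounded and bounded away from zero, with opposite signs, so $\Theta(u_{j_1})-\Theta(u_{j_0})=\pi/\sqrt{ab\delta}+O(1)$. Summing over the steps yields

$$
j_1=\frac{\pi}{\sqrt{ab\delta}}+O(1). \tag{B.7}
$$

**Step 4: escape.** We claim that some $k$, independent of small $\delta$, satisfies

$$
m_{j_1+k}(s)^{1/2}\ge(1+\sqrt2)s_c+1.
$$

Otherwise there are $\delta_i\to0$ and $k_i\to\infty$ for which $m_{j_1+k_i}(s_c-\delta_i)$ is bounded. Along a subsequence, $\mu_{j_1}(s_c-\delta_i)$ converges weakly to some $\pi_0$. By (F1) and (F2), the iterates of $\pi_0$ under $\Phi_{s_c}$ increase stochastically to a fixed point $\pi_\infty$ of finite norm.

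Since $j_1\to\infty$ and $\mu_{j_1}(s_c-\delta_i)$ dominates $\mu_{j_1}(s_c)$, the measure $\nu=\pi_\infty-\mu_*$ has $\bar\nu\ge0$. Also $\psi(\nu)\ge u_*$, so $\nu\ne0$. But $\nu=L\nu+Q(\nu,\nu)$, and applying $\psi$ contradicts (B.3). This proves the claim.

Now apply (4.4) at $j_1$, where the mean is bounded, and at $j_1+k$. We obtain $f(s_c-\delta)\asymp2^{-j_1/2}$, and (B.7) completes the proof. ∎

### C Proofs of Theorems 5.1–5.3

By scaling, take $\sigma=1$. Put $\hat\Delta=\hat\beta-\beta^*$ and $J(\Delta)=\Omega(\beta^*+\Delta)-\Omega(\beta^*)$.

Let $k_j$ count the nodes of height $j$ on whose leaves $\beta^*$ is not constant, so that $\sum_jk_j<K$. Only these nodes contribute to $\Omega-J$. Nodes of equal height have disjoint leaf sets, so the triangle and Cauchy–Schwarz inequalities give

$$
\Omega(\Delta)-B\|\Delta\|_2\le J(\Delta)\le\Omega(\Delta),\qquad B=2\sum_jw_j\sqrt{k_j}. \tag{C.1}
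$$

For equal or growing weights, $B\le2w_h\sqrt{K_*}$.

Condition on $\epsilon$ and rotate the observations so that $\epsilon=(\varrho,0,\dots,0)^\top$, where $\varrho/\sqrt n\to1$ in probability. Write $z^\top$ for the first row of $X$ and $G$ for the remaining rows. These are independent and standard Gaussian.

#### C.1 Proof of Theorem 5.1

Choose $k$ with $2n\le2^k<4n$. Consider the $2^k$-dimensional space of vectors that are constant on the subtrees at depth $k$. W.h.p., the smallest singular value of $X$ on this space, viewed as a map onto $\mathbb R^n$, is at least $0.4\sqrt n$. The space therefore contains some $\Delta_0$ with $X\Delta_0=\epsilon$ and $\|\Delta_0\|_2\le3$.

Depth $i<k$ contributes at most $2^ip^{-1/2}\|\Delta_0\|_2$ to the penalty, so $\Omega(\Delta_0)\le12n/\sqrt p$. Since $K$ is fixed, the nodes counted by $k_j$ have bounded depth, and $B=O(p^{-1/2})$.

Suppose $\|\hat\Delta\|_2\le1$, as otherwise we are done. Comparing $\hat\Delta$ with $\Delta_0$ and using (C.1) gives, for large $n$,

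$$
\Omega(\hat\Delta)\le13n/\sqrt p,\qquad\|\epsilon-X\hat\Delta\|_2^2\le26n^2\lambda/\sqrt p\le0.13\,n.
$$

Hence $z^\top\hat\Delta\ge\sqrt n/2$ w.h.p. Inequality (4.2) with $s=\sqrt{p/n}/52$ now gives

$$
\sqrt n/4\le\{R(s;z)+|z_0|\}\|\hat\Delta\|_2.
$$

Let $j$ be the largest height with $s2^{-j/2}\ge\sqrt3$. By (A.1), $m_j\le1$, so $m_h\le2^{h-j+1}\le12p/s^2=O(n)$. Thus $R(s;z)\le C\sqrt n$ w.h.p., and the result follows. ∎

#### C.2 Reduction to the proximal operator

Put $d(s)=\mathbb ER(s;z)$. By (4.4) and $\operatorname{Var}R\le1$, for bounded $s$ we have

$$
d(s)=\sqrt p\,f(s)+O(w_h). \tag{C.2}
$$

**Lemma C.1.** *Take equal or growing weights and $\lambda=t/\sqrt n$. Let $s\to s_c$ and $\eta\to0$ be deterministic sequences with $\eta\sqrt n\to\infty$ and $d(s)+B=O(\eta\sqrt n)$. Consider the condition*

$$
d(s)-d(s+s\eta^2)\ge4\eta\sqrt n. \tag{C.3}
$$

*(i) If (C.3) holds, or if $t>s_c$, then $\|\hat\Delta\|_2\le C\eta$ w.h.p.*

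*(ii) If (C.3) holds, $t<s_c$, and $d(s-A\eta^2)=O(\eta\sqrt n)$ for each fixed $A>0$, then $\|\hat\Delta\|_2\ge c\eta$ w.h.p.*

*Proof.* With $\tau=t\sqrt n/\varrho$, the error $\hat\Delta$ minimizes

$$
\mathcal O(\Delta)=\frac{(\varrho-z^\top\Delta)^2+\|G\Delta\|_2^2}{2\tau\varrho^2}+\frac{J(\Delta)}\varrho .
$$

For $\tau=0$, we use the conventions $0/0=0$ and $x/0=\infty$ for $x>0$. Define $\tilde{\mathcal O}$ by replacing $\|G\Delta\|_2$ with $(\|g\|_2\|\Delta\|_2-z'^\top\Delta)_+$. Here $g\in\mathbb R^{n-1}$ and $z'\in\mathbb R^p$ are new independent standard Gaussian vectors.

**Step 1: comparison.** As in Koehler et al. (2021) and Wang, Donhauser and Yang (2022), we use the convex Gaussian min-max theorem (Thrampoulidis, Oymak and Hassibi, 2014, Theorem II.1 and equation (21)). For compact sets and continuous $F$, let

$$
Z=\min_\Delta\max_u\{u^\top G\Delta+F(\Delta,u)\},\qquad
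\tilde Z=\min_\Delta\max_u\{\|\Delta\|_2g^\top u-\|u\|_2z'^\top\Delta+F(\Delta,u)\}.
$$

The theorem states that $\mathbb P(Z<x)\le2\mathbb P(\tilde Z\le x)$. If the sets are convex and $F$ is convex-concave, then also $\mathbb P(Z>x)\le2\mathbb P(\tilde Z\ge x)$.

We apply it conditionally on $(\epsilon,z)$. For a level $o$ depending on $\epsilon$, put

$$
\omega(\Delta)^2=2\tau\varrho\{o\varrho-J(\Delta)\}-(\varrho-z^\top\Delta)^2.
$$

On the closed convex set where this expression is nonnegative and $J\le o\varrho$, the function $\omega\ge0$ is continuous and concave. The inequality $\mathcal O\le o$ says that $\Delta$ lies in this set and $\|G\Delta\|_2\le\omega(\Delta)$.

Take $F=-\omega$ and $\|u\|_2\le1$, and restrict $\Delta$ to a large ball. Let $x\downarrow0$, and then let the radius grow. For every closed set $\mathcal S$, we obtain

$$
\mathbb P(\exists\Delta\in\mathcal S:\mathcal O\le o)\le2\mathbb P(\exists\Delta\in\mathcal S:\tilde{\mathcal O}\le o),\qquad
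\mathbb P(\nexists\Delta:\mathcal O\le o)\le2\mathbb P(\nexists\Delta:\tilde{\mathcal O}\le o).
$$

Set

$$
H(x)=\frac1x-\frac\tau{2x^2},\qquad\bar s=\max(s,\tau),\qquad o=H(\bar s)+\frac{3\eta^2}s.
$$

It suffices to show, w.h.p., that some point has $\tilde{\mathcal O}\le o$, and that $\tilde{\mathcal O}>o$ on the set to be excluded. For $\theta\in[0,1]$, write $z^\theta=\sqrt{1-\theta^2}\,z+\theta z'$, which is standard Gaussian.

**Step 2: a point below the level.** If $\tau\ge s$, then $\tilde{\mathcal O}(0)=H(\tau)\le o$. This covers $t>s_c$.

Otherwise, assume (C.3), and let $\hat u$ be the maximizer in $R(s;z^\eta)$. By (4.1), (C.3) and $\operatorname{Var}R\le1$, w.h.p.

$$
s\eta^2\Omega(\hat u)\ge R(s;z^\eta)-R(s+s\eta^2;z^\eta)\ge3\eta\sqrt n.
$$

Hence $\|\hat u\|_2=1$ and $\hat u^\top z^\eta\ge s\Omega(\hat u)\ge3\sqrt n/\eta$.

The vector $z^\perp=\sqrt{1-\eta^2}\,z'-\eta z$ is independent of $z^\eta$, so $|\hat u^\top z^\perp|\le\sqrt n$ w.h.p. Expressing $z$ and $z'$ through $z^\eta$ and $z^\perp$ gives, w.h.p.,

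$$
\hat u^\top z'\ge2\sqrt n\ge\|g\|_2,\qquad\hat u^\top z\ge(1-2\eta^2)\,s\Omega(\hat u).
$$

For $\Delta=(1-\tau/s)\varrho\,\hat u/(\hat u^\top z)$, the positive part in $\tilde{\mathcal O}$ vanishes. Therefore

$$
\tilde{\mathcal O}(\Delta)\le\frac\tau{2s^2}+\frac{1-\tau/s}{s(1-2\eta^2)}\le o.
$$

**Step 3: exclusion.** We combine (4.2) and (C.1) with two elementary inequalities. For $x>0$ and $y\ge0$, we have $y^2/(2\tau)\ge y/x-\tau/(2x^2)$. For real $y_1,y_2$, we have $\{y_1^2+(y_2)_+^2\}^{1/2}\ge\sqrt{1-\theta^2}\,y_1+\theta y_2$. Together they give, for all $\Delta$,

$$
\tilde{\mathcal O}(\Delta)\ge H(x)-\frac{\theta^2}x+\frac{\|\Delta\|_2}{x\varrho}\Big\{\theta\|g\|_2-R(x;z^\theta)-|z_0^\theta|-xB\Big\}. \tag{C.4}
$$

For (i), take $x=\bar s$ and $\theta=C_2\eta$. For large $C_2$, the expression in braces is at least $\theta\varrho/2$ w.h.p. Then (C.4) exceeds $o$ whenever $\|\Delta\|_2\ge C\eta$, for a large constant $C$.

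For (ii), take $\theta=0$ and $x=s-A\eta^2$. W.h.p., $H'(x)=(\tau-x)/x^3$ is bounded above by a negative constant near $s_c$. So a sufficiently large fixed $A$ gives $H(x)\ge o+2\eta^2$. Now (C.4) yields $\tilde{\mathcal O}(\Delta)\ge o+2\eta^2-C_A\eta\|\Delta\|_2$, which exceeds $o$ whenever $\|\Delta\|_2\le\eta/C_A$. ∎

#### C.3 Proof of Theorem 5.2

For (i), put $\Lambda=\log(p/n)$ and $\eta^2=M/\Lambda^3$, where $M$ is a large constant. The hypothesis gives $\eta\sqrt n\to\infty$ and $B=o(\eta\sqrt n)$.

Choose $s=s_c-\delta$ so that $\sqrt p\,f(s)=8\eta\sqrt n$. By Theorem 4.1, $\kappa/\sqrt\delta=\Lambda/2+O(\log\Lambda)$. Therefore, for each fixed real $A$,

$$
\frac\kappa{\sqrt\delta}-\frac\kappa{\sqrt{\delta+A\eta^2}}\longrightarrow\frac{AM}{16\kappa^2}.
$$

For large $n$, the ratio $f(s-A\eta^2)/f(s)$ thus lies within absolute constant factors of $\exp\{AM/(16\kappa^2)\}$.

Taking $A=-s_c/2$ and $M$ large gives $f(s+s\eta^2)\le f(s)/4$. With (C.2), this proves (C.3). Taking $A>0$ verifies the additional hypothesis of Lemma C.1(ii). Both bounds follow.

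For (ii), take $s=s_c$, so that $d(s)=O(1)$. Lemma C.1(i) applies with $\eta=M_n\sqrt{K_*/n}$ for every sufficiently slowly diverging $M_n$. This is equivalent to the stated $O_P$ bound. ∎

#### C.4 Proof of Theorem 5.3

Put $\eta^2=M(n/p+K_*w_h^2/n)$, where $M$ is a large constant. Then $\eta\to0$, and $\eta\sqrt n\ge\sqrt{MK_*}\,w_h\to\infty$.

Choose $s$ so that $\sqrt p\,f(s)=8\eta\sqrt n$. By Proposition 4.2, for $M$ large,

$$
s_c-s\le C\eta\sqrt{n/p}\le C\eta^2/\sqrt M\le s\eta^2.
$$

Hence $f(s+s\eta^2)=0$. The error term in (C.2) is at most $C\eta\sqrt{n/M}$, so (C.3) holds. Lemma C.1(i) gives the upper bound.

If $K_*w_h^2\le n^2/p$, then $\eta^2\asymp n/p$. Proposition 4.2 and (C.2) give

$$
d(s-A\eta^2)\le C(1+A)\sqrt p\,\eta^2+Cw_h=O(\eta\sqrt n).
$$

Lemma C.1(ii) gives the lower bound. ∎
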